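\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\ren}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Local Randomizer for Mean Estimation\\ is Centrally Optimal after Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

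\begin{abstract}
We study mean estimation of unit vectors when every report must be locally private and the released average must be centrally private. Asi, Feldman and Talwar showed that averaging PrivUnit reports has the smallest variance among unbiased non-interactive $\eps$-locally private protocols. The central guarantee known for this protocol comes from amplification by shuffling. It grows like $e^{\eps/2}/\sqrt n$ and is vacuous once $\eps$ exceeds $\log n$. We prove that the true guarantee is exponentially stronger. With no added noise, the sum of $n$ reports is as private as the Gaussian mechanism of the same variance, whose parameter is of order $\sqrt{\eps/n}$, up to a dimension-free remainder of order $\eps^2/n$. In high dimension and for $1\le\eps=o(n^{1/3})$, a trusted curator with the same R\'enyi guarantee cannot improve on its variance by any constant factor. The proof rests on an exact identity: the parameters of PrivUnit are optimal if and only if its noise is isotropic.

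We then determine the optimal error under both constraints. Up to a factor $1+o(1)$, it is the maximum of the optimal local error and the optimal central error.
\end{abstract}

\section{Introduction}

Private federated learning repeatedly averages vectors held by users, and it commonly asks for two guarantees. The \emph{local} guarantee protects a report against anyone who sees it, and uses a moderately large privacy parameter $\eps$. The much stronger \emph{central} guarantee protects a user against anyone who sees only the average.

For the local guarantee alone, the best protocol is known. Suppose that $n$ users hold unit vectors in $\reals^d$. Asi, Feldman and Talwar~\cite{AFT22} proved that averaging the outputs of PrivUnit~\cite{BDFKR18}, with optimized parameters, minimizes the variance among unbiased non-interactive protocols. Since this estimator is a sum, secure aggregation~\cite{BIK17} can compute it without revealing any report.

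How private is that sum? The available answer treats it as a function of the shuffled reports. For $1\le\eps\le\log(n/\log(1/\delta))-O(1)$, this gives central $(\eps_c,\delta)$-privacy with
\begin{equation}\label{eq:shuffle}
\eps_c=O\Big(e^{\eps/2}\sqrt{\log(1/\delta)/n}\Big)
\end{equation}
\cite{FMT21,FMT23}. The variance of PrivUnit decreases only like $1/\eps$, so by this accounting the protocol is exponentially less private than a Gaussian mechanism of the same accuracy. One can add separate noise for the central guarantee, but then the two errors add and optimality is lost. This raises the question of whether one protocol can be optimal for both guarantees.

\subsection{Our contributions}

We show that PrivUnit, unchanged, is such a protocol. Let $\sigma^2$ be the variance per coordinate of one report. A Gaussian mechanism with the same error adds $N(0,n\sigma^2I)$ to the sum, and its privacy is governed by
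\[
\mu=\frac{2}{\sigma\sqrt n}.
\]
For $1\le\eps=o(d)$ we have $\mu=\Theta(\sqrt{\eps/n})$. We obtain the following results, which we describe here for $\eps\ge1$.

First, we prove that the sum of the reports is $(\eps_c,\delta)$-private with
\begin{equation}\label{eq:intro}
\eps_c=\mu\sqrt{2\log(1/\delta)}+O\Big(\frac{\eps^2\log(1/\delta)}{n}\Big),
\end{equation}
provided that the second term is at most a small constant. We also bound its R\'enyi divergence of order $\alpha$ by $\frac\alpha2(\mu+O(\alpha\eps^2/n))^2$ (Theorem~\ref{thm:main}). The leading terms are those of the Gaussian mechanism, constants included. The bounds hold for worst-case inputs. They apply to PrivUnit under a mild lower bound on $d$, and to its Gaussian variant PrivUnitG~\cite{AFT22} in every dimension $d\ge2$.

The improvement over~\eqref{eq:shuffle} is a real difference between summing and shuffling. At $\eps=2\log n$, the shuffled reports require $\eps_c\ge\log n-O(1)$, whereas~\eqref{eq:intro} tends to zero. Summation amplifies privacy up to $\eps\approx\sqrt n$, and we show that this threshold is sharp (Proposition~\ref{prop:limits}).

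Second, we prove a matching lower bound for a trusted curator (Theorem~\ref{thm:lower}). Thus, for $\eps=o(n^{1/3})$, the same protocol is exactly optimal in the local model and $(1+o(1))$-optimal in the central model.

Third, we determine the optimal unbiased error when both budgets are prescribed (Theorem~\ref{thm:joint}). For every local budget $1\le\eps=o(d)$ and every concentrated-privacy budget $\rho=o(1)$, it equals
\[
(1+o(1))\max\Big\{\frac{d\sigma^2}{n},\ \frac{2d}{\rho n^2}\Big\}.
\]
These two terms are the optimal errors under each constraint separately. Whichever constraint is less demanding therefore costs nothing to first order.

Central optimality refers throughout to R\'enyi divergences, the notion used to account for many rounds of training. We make no optimality claim for the constant at a single pair $(\eps_c,\delta)$. We model aggregation as exact addition in $\reals^d$, and we do not optimize the universal constants in the remainders.

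\subsection{Related work}

PrivUnit is due to Bhowmick et al.~\cite{BDFKR18}. Its exact optimality and the variant PrivUnitG are from~\cite{AFT22}, and Isik et al.~\cite{ICOWN23} study exact optimality with limited communication. Amplification by shuffling was developed in~\cite{EFMRTT19,CSUZZ19,BBGN19,FMT21,FMT23}. For vector means, protocols that shuffle one message per user are in general far from the central rate~\cite{AFNNTZ24}. Closest to our question, Takagi and Liew~\cite{TL26} show that PrivUnit does not attain the optimal constant after shuffling, and they design a different randomizer for that model in the high-privacy regime. We find that the conclusion is reversed when only the sum is revealed.

Distributed noise generation~\cite{DKMMN06,KLS21} and the Poisson binomial mechanism~\cite{COK22} are designed for secure aggregation. They approach central accuracy but do not aim at the optimal pure local guarantee. Multi-message shuffling of many low-budget reports gives order-optimal rates~\cite{CSOK23,GD24}, and adding Gaussian noise to PrivUnit meets both budgets within a factor of two. So optimality up to constants was available with modified protocols. What is new here is the central privacy of the optimal local protocol itself, and the absence of any first-order tradeoff.

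Our proofs use several known ideas. The input-independent component of a report is the \emph{privacy blanket} of Balle et al.~\cite{BBGN19}. Extracting a smooth component from each summand is a standard route to limit theorems in total variation~\cite{BC16}, and our Taylor expansion is in the style of Lindeberg and Stein. A central limit theorem would not suffice here, because its error of order $n^{-1/2}$ is as large as the privacy loss that we want to compute. The lower bound is a fingerprinting argument~\cite{BUV14,DSSUV15} in which we track the constant. Related optimality results for Gaussian noise hold up to constants for unbiased mechanisms~\cite{NT24}, and asymptotically among additive-noise mechanisms~\cite{WBP26}.

\section{Problem setting and preliminaries}

User $i$ holds $v_i\in\sphere$, where $d\ge2$. Two datasets are neighbors if they differ in one user's vector.

\begin{definition}
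A mechanism $\M$ is $(\eps_c,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P'(E)\le e^{\eps_c}P(E)+\delta$ for all events $E$. It is $(\rho,\omega)$-tCDP (truncated concentrated DP~\cite{BDRS18}) if they satisfy
\[
\ren_\alpha(P'\|P):=\frac1{\alpha-1}\log\E_P\Big[\Big(\frac{dP'}{dP}\Big)^\alpha\Big]\le\rho\alpha
\qquad\text{for all }1<\alpha\le\omega .
\]
An $\eps$-DP local randomizer is an $(\eps,0)$-DP mechanism for one user.
\end{definition}

The error of a mechanism is
\[
\err(\M)=\sup_{v_1,\dots,v_n\in\sphere}\E\Big|\M(v_1,\dots,v_n)-\frac1n\sum_{i=1}^nv_i\Big|^2 .
\]
It is \emph{unbiased} if its expectation is $\frac1n\sum_iv_i$ on every dataset. A \emph{protocol} is a mechanism of the form $\A(\R(v_1),\dots,\R(v_n))$, where the local randomizer $\R$ is run independently by each user. The Gaussian mechanism that adds $N(0,4\mu^{-2}I)$ to the sum has error $4d/(\mu n)^2$ and worst-case divergence $\ren_\alpha=\alpha\mu^2/2$.

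\begin{theorem}[{\cite[Theorem 2]{AFT22}}]\label{thm:aft}
Among unbiased protocols with an $\eps$-DP local randomizer, the smallest error is attained by averaging PrivUnit reports with optimized parameters.
\end{theorem}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The vector $G$ is standard Gaussian in $\reals^d$. The letters $c,C$ denote positive universal constants that may change from line to line, and $O(\cdot)$ hides only such constants. In a hypothesis, $C$ is a sufficiently large universal constant.

\section{Privacy of aggregated PrivUnit}\label{sec:privacy}

We describe the randomizers and prove the isotropy identity in Section~\ref{sec:pu}. In Section~\ref{sec:main} we state the main theorem and derive it from a linearization of the likelihood ratio, which we prove in Section~\ref{sec:lin}. Section~\ref{sec:limits} shows where amplification stops.

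\subsection{PrivUnit and PrivUnitG}\label{sec:pu}

We treat the two randomizers together. In the \emph{spherical case} (PrivUnit), let $U$ be uniform on $\sqrt d\cdot\sphere$, and assume throughout that $d\ge C(1+\eps)$. In the \emph{Gaussian case} (PrivUnitG), let $U\sim N(0,I)$. Let $X$ be the first coordinate of $U$, and let $f$ be its density.

Fix a threshold $t>0$ with $\Pr(X\ge t)>0$. On input $v$, draw a vector $Y$ whose density with respect to the law of $U$ is
\begin{equation}\label{eq:density}
a\,\big(1+(e^\eps-1)\one\{\ip yv\ge t\}\big),
\end{equation}
where $a$ is the normalizing constant. By symmetry, $\E Y=mv$ for some $m>0$. The report $Y/m$ is unbiased and $\eps$-DP. Let $\gamma>0$ be the unique solution of
\begin{equation}\label{eq:gamma}
\gamma=(e^\eps-1)\,\E(X-\gamma)_+ .
\end{equation}

\begin{lemma}[Isotropy Lemma]\label{lem:iso}
For every $w:\reals\to[1,e^\eps]$ we have $|\E[Xw(X)]|\le\gamma\,\E w(X)$. In particular $m\le\gamma$. Moreover, the following are equivalent:
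\begin{enumerate}
\item $t=\gamma$;
\item $m=\gamma$;
\item the covariance of $Y$ is a multiple of the identity.
\end{enumerate}
When they hold, $\operatorname{Cov}(Y)=s^2I$, where $s^2=1-\gamma^2/d$ in the spherical case and $s^2=1$ in the Gaussian case.
\end{lemma}

\begin{proof}
We have $\E[w(X)(X-\gamma)]\le-\gamma+(e^\eps-1)\E(X-\gamma)_+=0$. Equality holds exactly when $w=1$ below $\gamma$ and $w=e^\eps$ above $\gamma$, almost surely. With the symmetry of $X$, this proves the inequality and the equivalence of the first two items.

Put $\vartheta(x)=(d-x^2)/(d-1)$ in the spherical case and $\vartheta(x)=1$ in the Gaussian case. Given $\ip Yv=x$, the part of $Y$ orthogonal to $v$ is centered and has variance $\vartheta(x)$ in each direction. In both cases $(\vartheta f)'=-xf$, and hence $(x\vartheta f)'=(\vartheta-x^2)f$. Integrating gives
\[
\E[(X^2-\vartheta(X))\one\{X\ge t\}]=t\,\vartheta(t)f(t)=t\,\E[X\one\{X\ge t\}].
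\]
Both $X$ and $X^2-\vartheta(X)$ have mean zero, so~\eqref{eq:density} yields $\E[\ip Yv^2-\vartheta(\ip Yv)]=tm$. Therefore, for every unit vector $u\perp v$,
\[
\operatorname{Var}\ip Yv-\operatorname{Var}\ip Yu=m(t-m).
\]
Finally, $m-t=a\big((e^\eps-1)\E(X-t)_+-t\big)$, which vanishes exactly when $t=\gamma$. In the spherical case, the value of $s^2$ follows by taking the trace.
\end{proof}

A PrivUnit report has error $d/m^2-1$, so $t=\gamma$ gives the optimal randomizer of Theorem~\ref{thm:aft}. For PrivUnitG, $t=\gamma$ minimizes the leading term $d/m^2$ of the error. From now on we take $t=\gamma$, write $Y(v)$ for the resulting vector, and set
\[
\sigma=\frac s\gamma,\qquad \mu=\frac2{\sigma\sqrt n},\qquad \Gamma=1+\gamma .
\]
The average of $n$ reports has error $d\sigma^2/n=4d/(\mu n)^2$.

By~\eqref{eq:density}, $Y(v)$ is a mixture. With probability $a$ it is a copy of $U$, which we call the \emph{blanket}. Otherwise it is $U$ conditioned on the \emph{cap} $\{\ip Uv\ge\gamma\}$. The next lemma shows that the blanket has weight of order $1/(1+\eps)$, far more than the $e^{-\eps}$ that privacy alone guarantees. Its proof is in Appendix~\ref{app:moments}.

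\begin{lemma}\label{lem:moments}
The following hold.
\begin{enumerate}
\item $c\min(\eps,\eps^2)\le\gamma^2\le2\eps$. In particular, $c(1+\eps)\le\Gamma^2\le C(1+\eps)$ and $s^2\ge1/2$.
\item $c/\Gamma^2\le a\le C/\Gamma^2$, and $\E[(X-\gamma)^2\mid X\ge\gamma]\le C/\Gamma^2$.
\item Let $D$ be the length of the projection of $Y(v)-\gamma v$ onto a two-dimensional subspace containing $v$. Then $\E e^{cD^2/\Gamma^2}\le C$, and for every $k\ge2$,
\[
\E\big[D^ke^{cD^2/\Gamma^2}\big]\le C\,(C\Gamma\sqrt k)^{k-2}.
\]
\end{enumerate}
\end{lemma}

\subsection{Privacy of the sum}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\eps>0$, and let $\M$ release the sum of $n$ independent PrivUnit reports, or of $n$ independent PrivUnitG reports, with threshold $\gamma$.
\begin{enumerate}
\item Let $L\ge2$ and $n\ge C(1+\eps)^2L$. For PrivUnit, assume also that $d\ge C(\eps+L+\log n)$. Then $\M$ is $(\eps_c,\ \eps_ce^{-L})$-DP, where
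\[
\eps_c=\mu\sqrt{2L}+O\Big(\frac{(1+\eps)^2L}{n}\Big)\le1 .
\]
\item Let $\alpha>1$ and $n\ge C(1+\eps)^2\alpha^2$. For PrivUnit, assume also that $d\ge C\alpha(\eps+\log n)$. Then the output laws on any two neighbors satisfy
\[
\ren_\alpha(P'\|P)\le\frac\alpha2\Big(\mu+O\Big(\frac{(1+\eps)^2\alpha}{n}\Big)\Big)^2 .
\]
\end{enumerate}
\end{theorem}

The randomizer does not depend on $n$. If all but $k$ users reveal their reports to the server, the theorem therefore protects the remaining users with $k$ in place of $n$. The second part also composes over adaptively chosen rounds, as R\'enyi guarantees do.

To prove the theorem, fix $v_1,\dots,v_n$ and $v_1'$. Let $Y_i=Y(v_i)$ be independent, and let $Y_1'=Y(v_1')$ be independent of $Y_2,\dots,Y_n$. Define
\[
S=\sum_{i=1}^nY_i,\qquad S'=Y_1'+\sum_{i=2}^nY_i,\qquad \Delta=\gamma(v_1'-v_1),
\]
and
\[
\xi_i=\frac{\ip\Delta{Y_i-\gamma v_i}}{s^2},\qquad
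\ell=\frac1n\sum_{i=1}^n\xi_i=\frac{\ip\Delta{S-\E S}}{ns^2}.
\]
If $S$ and $S'$ were Gaussian, their likelihood ratio would be $1+\ell$ to first order. The next proposition shows that the same holds for the actual sums.

\begin{proposition}[Linearization]\label{prop:lin}
Let $q\ge2$, $q'=q/(q-1)$ and $n\ge Cq\Gamma^4$. For every bounded measurable $F$,
\[
\big|\E F(S')-\E[F(S)(1+\ell)]\big|\le\frac{Cq\Gamma^4}{n}\,\|F(S)\|_{q'}+C\Gamma\sqrt\beta\,\sup|F| .
\]
Here $\beta=2e^{-cn/\Gamma^2}$ in the Gaussian case, and $\beta=2e^{-cn/\Gamma^2}+ne^{-d/4}$ in the spherical case.
\end{proposition}

We first record the tails of $\ell$. Isotropy gives $\E\xi_i^2=|\Delta|^2/s^2\le n\mu^2$. Taking a plane that contains $v_i$ and $\Delta$ in Lemma~\ref{lem:moments}, we have $|\xi_i|\le4\gamma D$. Since $n\mu^2\ge4\gamma^2$, it follows that
\begin{equation}\label{eq:xi}
\E|\xi_i|^k\le\frac{k!}2\,n\mu^2(C\Gamma^2)^{k-2}\quad(k=3,4,\dots),
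\qquad \|\xi_i\|_q\le C\Gamma^2\sqrt q\quad(q\ge2).
\end{equation}
Bernstein's inequality under this moment condition~\cite[Theorem 2.10]{BLM13} gives, for $x>0$ and $q\ge1$,
\begin{equation}\label{eq:bern}
\Pr\big(\pm\ell\ge\mu\sqrt{2x}+C\Gamma^2x/n\big)\le e^{-x},
\qquad \|\ell\|_q\le C\big(\mu\sqrt q+q\Gamma^2/n\big).
\end{equation}
We now deduce the theorem from the proposition.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Let $E$ be an event and $p=\Pr(S\in E)$. Put $b(x)=\mu\sqrt{2x}+C\Gamma^2x/n$ as in~\eqref{eq:bern}. Then $\E(\ell-b(L))_+\le\int_L^\infty e^{-x}b'(x)\,dx\le b(L)e^{-L}$, so
\[
\E[\ell\,\one\{S\in E\}]\le b(L)\,(p+e^{-L}).
\]
We also have $p^{1-1/L}\le e(p+e^{-L})$, as one sees by comparing $p$ with $e^{-L}$. The hypotheses on $n$ and $d$ make the term $C\Gamma\sqrt\beta$ at most $\Gamma^4e^{-L}/n$. Proposition~\ref{prop:lin} with $F=\one_E$ and $q=L$ now gives
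\[
\Pr(S'\in E)\le p+\eps_c(p+e^{-L}),\qquad \eps_c=\mu\sqrt{2L}+O(\Gamma^4L/n).
\]
The hypothesis on $n$ ensures that $\eps_c\le1$. This proves the first part.

\emph{Part 2.} Let $\Lambda$ be the density of the law of $S'$ with respect to that of $S$, evaluated at $S$. Local privacy gives $e^{-\eps}\le\Lambda\le e^\eps$. Put $W=\Lambda-1$ and $h=W-\ell$. Both are functions of $S$. We claim that
\begin{equation}\label{eq:h}
\|h\|_q\le Cq\Gamma^4/n\qquad\text{for }2\le q\le6\alpha .
\end{equation}
The hypothesis on $n$ allows us to use Proposition~\ref{prop:lin} for these $q$. Let $H=2e^\eps$ and $N=\|h\one\{|h|\le H\}\|_q$. The choice $F(S)=\operatorname{sign}(h)|h|^{q-1}\one\{|h|\le H\}$ gives
\[
N^q\le\frac{Cq\Gamma^4}nN^{q-1}+C\Gamma\sqrt\beta\,H^{q-1},
\qquad\text{so}\qquad
N\le\frac{2Cq\Gamma^4}n+H\big(2C\Gamma\sqrt\beta\big)^{1/q}.
\]
The hypotheses make $\log(1/\beta)$ a large multiple of $\alpha(\eps+\log n)$. Indeed, $n/\Gamma^2$ is a large multiple of $\alpha\sqrt n$, and $\sqrt n\ge\eps+\log n$. The last term is therefore at most $1/n$. On the event $|h|>H$ we have $|W|\le|h|/2$. Hence $|\ell|\ge|h|/2\ge1$ and $|h|\le2\ell^2$ there. By~\eqref{eq:bern}, $\|\ell^2\|_q\le Cq\Gamma^4/n$. This proves~\eqref{eq:h}.

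Let $\nu=\mu+\Gamma^4/n$. Then $\nu\le C\Gamma^2/\sqrt n$, so $\alpha\nu$ is at most a small constant. From~\eqref{eq:bern} and~\eqref{eq:h},
\[
\|W\|_2\le\mu+C\Gamma^4/n,\qquad \|W\|_q\le Cq\nu\quad(1\le q\le6\alpha).
\]
With $k=\lceil2\alpha\rceil$, the binomial theorem gives $\E(1+|W|)^k\le1+\sum_{j=1}^k(ek/j)^j(Cj\nu)^j\le2$. Next, Taylor's formula gives
\[
\frac{\Lambda^\alpha-1-\alpha W}{\alpha(\alpha-1)}
=W^2\int_0^1(1-u)(1+uW)^{\alpha-2}\,du
\le\frac{W^2}2+\frac\alpha2|W|^3(1+|W|)^\alpha .
\]
For $W\ge0$, the inequality uses $(1+uW)^{\alpha-2}\le1+\alpha W(1+W)^\alpha$. For $-1<W<0$, it uses $(1+uW)^{\alpha-2}\le(1+uW)^{-1}\le1+u|W|/(1-u)$. We take expectations and use $\E W=0$, the bound $\log x\le x-1$, and Cauchy--Schwarz. This gives
\[
\ren_\alpha(P'\|P)\le\frac\alpha2\big(\|W\|_2^2+\sqrt2\,\alpha\|W\|_6^3\big)
\le\frac\alpha2\Big(\mu+\frac{C\Gamma^4}n+C\alpha\nu^2\Big)^2 .
\]
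Since $\nu^2\le C\Gamma^4/n$, the second part follows.
\end{proof}

\subsection{Linearization of the likelihood ratio}\label{sec:lin}

The idea is that changing user $1$'s input has the same first-order effect on the sum as reweighting another user $j$ by $1+\xi_j$. Both operations move the mean by $\Delta$. For the second operation this holds whatever $v_j$ is, because of isotropy. To control the higher-order terms, we use the blankets of the remaining users to smooth the test function.

The blanket of PrivUnit lies on a sphere and has no density. However, two blankets together contain an almost exact Gaussian component. We prove this in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
Let $U,U'$ be independent and uniform on $\sqrt d\cdot\sphere$, with $d\ge C$. The law of $U+U'$ has a mixture component of weight $c$ that is within total variation distance $2e^{-d/4}$ of the law of $\sqrt{23/12}\,U+G/\sqrt{12}$, where $G$ is independent of $U$.
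\end{lemma}

\begin{lemma}[Smoothing Lemma]\label{lem:smooth}
Let $n\ge C\Gamma^2$, and let $T$ be a sum of $n-2$ independent vectors $Y(v_i)$. Then $T$ is within total variation distance $\beta$ of a vector $\tilde T=B+\tau G$, where $B$ is independent of $G$ and $\tau^2\ge cn/\Gamma^2$.
\end{lemma}

\begin{proof}
First reveal which summands are blankets. By Lemma~\ref{lem:moments} and a Chernoff bound, there are at least $k=\lfloor an/4\rfloor$ of them, except with probability $e^{-cn/\Gamma^2}$. In the Gaussian case, the first $k$ blankets have sum $N(0,kI)$, independently of the revealed information and of the other summands. Let $B$ be the sum of the other summands, with $B=0$ on the exceptional event.

In the spherical case, pair up the blankets and reveal which pairs come from the component in Lemma~\ref{lem:pair}. Except with total probability $2e^{-cn/\Gamma^2}$, at least $k=\lfloor can\rfloor$ pairs do. Replace the sums of the first $k$ such pairs by independent copies of $\sqrt{23/12}\,U+G/\sqrt{12}$. This costs at most $ne^{-d/4}$ in total variation. The Gaussian parts add up to $N(0,(k/12)I)$, and we define $B$ as before.
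\end{proof}

\begin{lemma}\label{lem:deriv}
Let $q\ge2$, $\Psi(y)=\E F(\tilde T+y)$ and $\Theta(y)=\|F(\tilde T+y)\|_{q'}$. For all $y,z\in\reals^d$ and every unit vector $u$,
\[
|\partial_u^2\Psi(y+z)|\le\frac{Cq}{\tau^2}\,e^{q|z|^2/\tau^2}\,\Theta(y).
\]
\end{lemma}

\begin{proof}
Put $w=z/\tau$. Differentiating the Gaussian density and then shifting it gives
\[
\partial_u^2\Psi(y+z)=\tau^{-2}\,\E\Big[F(\tilde T+y)\,\big(\ip{G-w}u^2-1\big)\,e^{\ip Gw-|w|^2/2}\Big].
\]
The $L^{2q}$ norms of the last two factors are at most $C(q+|w|^2)\le Cqe^{|w|^2/2}$ and $e^{(2q-1)|w|^2/2}$, respectively. H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
We may assume $\beta\le1$, since otherwise the bound is trivial. It suffices to prove the bound with $\xi_j$ in place of $\ell$, for each $j\ge2$. Indeed, we can then average over $j$, and by~\eqref{eq:xi},
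\[
\Big\|\frac1{n-1}\sum_{j\ge2}\xi_j-\ell\Big\|_q\le\frac2n\max_i\|\xi_i\|_q\le\frac{Cq\Gamma^4}n .
\]

Fix $j$ and apply Lemma~\ref{lem:smooth} to $T=\sum_{i\ne1,j}Y_i$. We take $\tilde T$ independent of $Y_1,Y_1',Y_j$. The hypothesis on $n$ makes $q\Gamma^2/\tau^2$ smaller than any universal constant that we need. We will show that
\begin{equation}\label{eq:goal}
\big|\E\Psi(Y_1'+Y_j)-\E[(1+\xi_j)\Psi(Y_1+Y_j)]\big|
\le\frac{Cq\Gamma^2}{\tau^2}\,\|F(\tilde T+Y_1+Y_j)\|_{q'} .
\end{equation}
This is enough. Replacing $\tilde T$ by $T$ changes the left side by at most $2\beta(2+\E|\xi_j|)\sup|F|\le C\Gamma\beta\sup|F|$. It changes the norm on the right by at most $\beta^{1/q'}\sup|F|\le\sqrt\beta\sup|F|$. Finally, $\Gamma^2/\tau^2\le C\Gamma^4/n$.

\emph{Step 1: a coupling.} Reports have length about $\sqrt d$, so we need a base point for the Taylor expansion that is much closer to them than the origin. Choose two-dimensional subspaces $\Pi_1\ni v_1,v_1'$ and $\Pi_j\ni v_j,\Delta$. For $i\in\{1,j\}$, write
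\[
Y_i=V_i+r(V_i)\,\zeta_i ,
\]
where $V_i$ is the projection of $Y_i$ onto $\Pi_i$. In the spherical case, $r(V)=\sqrt{d-|V|^2}$ and $\zeta_i$ is a uniform unit vector of $\Pi_i^\perp$. In the Gaussian case, $r=1$ and $\zeta_i$ is standard Gaussian on $\Pi_i^\perp$. By~\eqref{eq:density}, $\zeta_i$ is independent of $V_i$. We realize $Y_1'=V_1'+r(V_1')\zeta_1$ with the same $\zeta_1$ and an independent $V_1'$. Let $D_i=|V_i-\gamma v_i|$ and $D_1'=|V_1'-\gamma v_1'|$.

Let $V_i^*$ be an independent copy of $V_i$ conditioned on $D_i\le2$. Define
\[
Y_i^*=V_i^*+r(V_i^*)\zeta_i,\qquad Y^*=Y_1^*+Y_j^* .
\]
Since $\E D_i^2=2s^2\le2$, each conditioning event has probability at least $1/2$. The law of $Y^*$ is thus at most $4$ times the law of $Y_1+Y_j$, and Jensen's inequality gives
\begin{equation}\label{eq:theta}
\E\Theta(Y^*)\le4\,\|F(\tilde T+Y_1+Y_j)\|_{q'} .
\end{equation}

In the spherical case, put $r_0=\sqrt{d-\gamma^2}\ge\sqrt{d/2}$. If $|V-\gamma v|=D$ for a unit vector $v$, then
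\begin{equation}\label{eq:radius}
|r(V)-r_0|\le\frac{D(|V|+\gamma)}{r_0}\le\min\Big\{3D,\ \frac{D(D+2\gamma)}{r_0}\Big\}.
\end{equation}
So in both cases, the displacements $Z=Y_1+Y_j-Y^*$ and $Z'=Y_1'+Y_j-Y^*$ satisfy
\[
|Z|\le K:=4(D_1+D_j+4),\qquad |Z'|\le K':=4(D_1'+D_j+4)+2\gamma .
\]
The triple $(K,K',\xi_j)$ is a function of $(V_1,V_1',V_j)$. It is therefore independent of $\mathcal F=(V_1^*,V_j^*,\zeta_1,\zeta_j)$, which determines $Y^*$. We now expand $\E[\Psi(Y^*+Z')-(1+\xi_j)\Psi(Y^*+Z)]$ around $Y^*$.

\emph{Step 2: the terms of order zero and one.} The term of order zero is $-\E[\xi_j\Psi(Y^*)]=0$. Since $|V_1|$ and $|V_1'|$ have the same law,
\[
\E[Z'-Z\mid\mathcal F]=\E V_1'-\E V_1=\Delta .
\]
Lemma~\ref{lem:iso} and $\Delta\in\Pi_j$ give $\E[\xi_jV_j]=\Delta$, and so
\[
\E[\xi_jZ\mid\mathcal F]=\Delta+\E[\xi_j\,r(V_j)]\,\zeta_j .
\]
The two copies of $\Delta$ cancel. The term of order one is therefore
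\begin{equation}\label{eq:first}
-\E[\xi_j\,r(V_j)]\cdot\E\ip{\nabla\Psi(Y^*)}{\zeta_j},
\end{equation}
which is zero in the Gaussian case.

In the spherical case, $\E\xi_j=0$, \eqref{eq:radius} and Lemma~\ref{lem:moments} bound the first factor by
\[
4\gamma\,\E[D_j^2(D_j+2\gamma)]/r_0\le C\Gamma^2/\sqrt d .
\]
For the second factor, let $e_1,\dots,e_{d-2}$ be an orthonormal basis of $\Pi_j^\perp$, and put $r^*=r(V_j^*)\le\sqrt d$. Let $u\in[0,1]$ be an independent variable such that $u^{d-2}$ is uniform. The divergence theorem on the ball of radius $r^*$ in $\Pi_j^\perp$ gives
\[
\E\ip{\nabla\Psi(Y^*)}{\zeta_j}
=\E\Big[\frac{r^*}{d-2}\sum_{k=1}^{d-2}\partial_{e_k}^2\Psi(Y^*+z)\Big],
\qquad z=-(1-u)\,r^*\zeta_j .
\]
Here $|z|^2\le d(1-u)\le2\log(1/u^{d-2})$, and the logarithm is a standard exponential variable independent of $Y^*$. By Lemma~\ref{lem:deriv}, the second factor has absolute value at most $C\sqrt d\,(q/\tau^2)\,\E\Theta(Y^*)$. The powers of $d$ cancel, so~\eqref{eq:first} has absolute value at most $C(q\Gamma^2/\tau^2)\,\E\Theta(Y^*)$.

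\emph{Step 3: the remainder.} By Lemma~\ref{lem:deriv} and independence, the Taylor remainder is at most
\[
\frac{Cq}{\tau^2}\,\E\Theta(Y^*)\cdot
\E\Big[K'^2e^{qK'^2/\tau^2}+(1+4\gamma D_j)K^2e^{qK^2/\tau^2}\Big].
\]
The variables $D_1,D_1',D_j$ are independent, and $q/\tau^2$ is a small multiple of $\Gamma^{-2}$. By Lemma~\ref{lem:moments}, their moments of order at most two, with the exponential weight, are $O(1)$. Their weighted third moments are $O(\Gamma)$. The last expectation is thus $O(\Gamma^2)$. Together with~\eqref{eq:theta}, this proves~\eqref{eq:goal}.
\end{proof}

\subsection{Limits of amplification}\label{sec:limits}

The next proposition shows that Theorem~\ref{thm:main} needs the sum, needs about $\eps^2$ users, and can fail for parameters that are only nearly optimal.

\begin{proposition}\label{prop:limits}
Let $\eps\to\infty$.
\begin{enumerate}
\item If the multiset of reports is $(\eps_c,1/2)$-DP, then $\eps_c\ge\eps-\log(4n)$ for large $\eps$.
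\item If $n=o(\eps^2)$, there are neighbors for which the total variation distance between $S$ and $S'$ tends to $1$.
\item PrivUnitG with threshold $\gamma-1$ has at most $1+o(1)$ times the error obtained with threshold $\gamma$. Yet for every $n$, its sums on some neighbors have $e^{\ren_2}-1\ge c\eps^2/n\ge c'\eps\mu^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first item, let all users hold $-v$. Some report falls in the cap of $v$ with probability at most $ne^{-\eps}$. If one user holds $v$ instead, this probability is at least $1-a\ge3/4$. Hence $1/4\le ne^{\eps_c-\eps}$.

For the second item, let all users hold $v$, and choose $v_1'$ with $\ip{v_1'}v=1/2$. For $i\ge2$, write $\ip{Y_i}v=\gamma I_i+N_i$, where $I_i$ indicates the cap component. Lemma~\ref{lem:moments} gives $\E N_i^2\le C/\Gamma^2$. So $\sum_{i\ge2}N_i$ has variance $o(\gamma^2)$; let $b$ be its mean. The variables $\ip{Y_1}v$ and $\ip{Y_1'}v$ have means $\gamma$ and $\gamma/2$ and variance at most $1$. With probability tending to $1$, $\ip Sv-b$ is within $\gamma/5$ of $\gamma\mathbb Z$, while $\ip{S'}v-b$ is within $\gamma/5$ of $\gamma\mathbb Z+\gamma/2$.

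For the third item, put $t=\gamma-1$. We have $(e^\eps-1)\Pr(X\ge\gamma)=(1-a)/a\ge1$ and $\Pr(X\ge t)\ge e^t\Pr(X\ge\gamma)$. The new blanket thus has weight at most $e^{-t}$, and
\[
\E(\ip Yv-t)^2\le e^{-t}(1+t^2)+2/t^2\le C/\gamma^2 .
\]
Hence $m=(1+o(1))\gamma$, and one report has error at most $d/m^2$. Now let all users hold $v$, and let $v_1'=-v$. By Cauchy--Schwarz, $e^{\ren_2}-1=\chi^2\ge(2m)^2/\operatorname{Var}\ip Sv\ge c\gamma^4/n$.
\end{proof}

\section{Optimality under local and central privacy}

We first compare aggregated PrivUnit with a trusted curator. We then allow the two budgets to be chosen independently.

\subsection{Optimality among central mechanisms}

\begin{theorem}\label{thm:lower}
Consider a sequence of $(\rho,\omega)$-tCDP mechanisms $\M$ with $\rho\to0$ and $\omega\to\infty$. Suppose that $\M$ is unbiased or that $d/(\rho n^2)\to0$. Then
\[
\err(\M)\ge(1-o(1))\,\frac{2d}{\rho n^2}.
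\]
\end{theorem}

\begin{corollary}\label{cor:both}
Let $n\to\infty$, $1\le\eps=o(n^{1/3})$ and $d/(\eps+\log n)\to\infty$. The average of optimized PrivUnit reports is $(\rho,\omega)$-tCDP for some $\omega\to\infty$ and $\rho=(1+o(1))\mu^2/2$. Its error is exactly minimal among unbiased protocols with $\eps$-DP reports. It is also within a factor $1+o(1)$ of the minimum over all unbiased $(\rho,\omega)$-tCDP mechanisms. If this error tends to zero, the latter comparison includes biased mechanisms.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:moments} gives $\mu=\Theta(\sqrt{\eps/n})$, so $\mu\to0$ and $\eps^2/n=o(\mu)$. Apply the second part of Theorem~\ref{thm:main} with $\omega\to\infty$ slowly enough. The error is $4d/(\mu n)^2=(1+o(1))\,2d/(\rho n^2)$, so the claims follow from Theorems~\ref{thm:aft} and~\ref{thm:lower}.
\end{proof}

To prove Theorem~\ref{thm:lower}, we compare two neighbors in the $L^2$ space of a third. This lets us bound the error in all $d$ directions at a single dataset, even when $d>n$.

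\begin{lemma}\label{lem:three}
Under the privacy assumptions of Theorem~\ref{thm:lower}, there is $\kappa$ with $\kappa^2=(2+o(1))\rho$ such that the following holds. If $P_0,P_1,P_2$ are the output laws on three datasets that agree outside one user, then for every $g\in L^2(P_0)$,
\[
|\E_{P_1}g-\E_{P_2}g|\le\kappa\sqrt{\E_{P_0}g^2}.
\]
\end{lemma}

\begin{proof}
Let $A_i=dP_i/dP_0$, and take expectations under $P_0$. By Cauchy--Schwarz, it suffices to bound $\E(A_1-A_2)^2$. Fix $\eta>0$. We have
\[
(A_1-A_2)^2\le(1+\eta)\frac{(A_1-A_2)^2}{A_2}+\sum_{i=1}^2A_i^2\,\one\{A_i>1+\eta\}.
\]
The fraction has expectation $\chi^2(P_1\|P_2)\le e^{2\rho}-1$. Let $\alpha=\min(\omega,\rho^{-1/2})\to\infty$. The function $x^\alpha-1-\alpha(x-1)$ is nonnegative. For large $\alpha$, it is at least $x^\alpha/2$ whenever $x>1+\eta$. Its expectation at $x=A_i$ is at most $e^{\alpha(\alpha-1)\rho}-1\le2\alpha^2\rho$. Therefore
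\[
\E\big[A_i^2\one\{A_i>1+\eta\}\big]\le4\alpha^2\rho\,(1+\eta)^{2-\alpha}=o(\rho).
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\mathcal E=\err(\M)$, which we may assume is finite. Suppose first that $\M$ is unbiased. Fix a dataset with mean $\bar v$ and output law $P_0$, and replace its first vector by $e_k$ and by $-e_k$. Lemma~\ref{lem:three} gives $(2/n)^2\le\kappa^2\,\E_{P_0}(\M_k-\bar v_k)^2$. Summing over $k$ proves the claim.

For a general mechanism, fix $t\in(0,1)$. Draw $\theta\in[-t,t]^d$ with independent coordinates of density $\varphi(z)=t^{-1}\cos^2(\pi z/2t)$. Given $\theta$, draw independent vectors $x_i\in\{\pm1\}^d$ with independent coordinates and mean $\theta$. Run $\M$ on $v_i=x_i/\sqrt d$. Put $M=\sqrt d\,\M$, $\bar x=\frac1n\sum_ix_i$ and $Z=M-\bar x$, so that $\E|Z|^2\le d\mathcal E$ on every dataset.

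Differentiating the product measure gives
\[
\sum_i\E[Z_k(x_{ik}-\theta_k)\mid\theta]=(1-\theta_k^2)\,\partial_k\E[Z_k\mid\theta].
\]
Let $C_t^2<\infty$ be the second moment of $((1-z^2)\varphi(z))'/\varphi(z)$ under $\varphi$. Integration by parts and Cauchy--Schwarz give $|\sum_i\E\ip Z{x_i-\theta}|\le C_t\,d\sqrt{\mathcal E}$. Moreover, $\sum_i\E\ip{\bar x}{x_i-\theta}\ge d(1-t^2)$. Hence
\begin{equation}\label{eq:finger}
\sum_{i=1}^n\E\ip M{x_i-\theta}\ge d\big(1-t^2-C_t\sqrt{\mathcal E}\big).
\end{equation}

We now bound each summand from above. Condition on $\theta$ and on all users except $i$. Let $\psi(x)$ be the mean of $M$ when $x_i=x$. Fix a reference value $x^0$, and let $Q=\E[ZZ^{\mathsf T}]$ at that dataset, so that $\operatorname{tr}Q\le d\mathcal E$. Lemma~\ref{lem:three} gives
\[
|\ip{\psi(x)-\psi(x')}u|\le\kappa\sqrt{u^{\mathsf T}Qu}\qquad\text{for all }x,x',u.
\]
Couple two copies $x,x'$ of $x_i$ independently in each coordinate, as follows. With probability $|\theta_k|$, set $x_k=x_k'=\operatorname{sign}\theta_k$. Otherwise, let $x_k=-x_k'$ be a uniform sign. The vectors $u=(x-x')/2$ and $w=(x+x')/2-\theta$ each have independent centered coordinates, with variances at most $1$ and $t$, respectively. Since $x-\theta=u+w$ and the pair $(x,x')$ is exchangeable,
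\[
\E\ip{\psi(x)}{x-\theta}
=\tfrac12\,\E\ip{\psi(x)-\psi(x')}u+\E\ip{\psi(x)-\psi(x^0)}w
\le\kappa\big(\tfrac12+\sqrt t\big)\sqrt{d\mathcal E}.
\]
Combining this with~\eqref{eq:finger} gives
\[
\sqrt{\mathcal E}\,\Big(\frac{n\kappa}{\sqrt d}\big(\tfrac12+\sqrt t\big)+C_t\Big)\ge1-t^2 .
\]
By assumption $n\kappa/\sqrt d\to\infty$, so $C_t$ is negligible. Letting $t\to0$ afterwards proves the theorem.
\end{proof}

\subsection{Optimal error under both constraints}

Let $\err^\star(\eps,\rho,\omega)$ be the infimum of the error over unbiased protocols whose local randomizer is $\eps$-DP and whose output is $(\rho,\omega)$-tCDP. The next theorem places no restriction on $\eps$ in terms of $n$.

\begin{theorem}\label{thm:joint}
Let $n\to\infty$, $1\le\eps=o(d)$ and $\rho\to0$, and let $\omega\to\infty$ with $\omega\le n^{1/3}$. Let $\sigma^2$ be the variance per coordinate of optimized PrivUnit. Then
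\[
\err^\star(\eps,\rho,\omega)=(1+o(1))\max\Big\{\frac{d\sigma^2}n,\ \frac{2d}{\rho n^2}\Big\},
\]
and this error is attained by a protocol that averages its reports.
\end{theorem}

To get past the barrier at $\eps\approx\sqrt n$, we split a large budget among several reports. This device was used in~\cite{FT21,AFT22} for other purposes. The next lemma shows that it loses nothing to first order. We write $\gamma_G(\eps)$ for the solution of~\eqref{eq:gamma} in the Gaussian case.

\begin{lemma}\label{lem:gammaG}
The function $\gamma_G$ is a continuous increasing bijection of $(0,\infty)$, and
\[
\gamma_G(\eps)^2=2\eps-3\log\eps+O(1)\qquad\text{as }\eps\to\infty .
\]
Moreover, $\gamma_G(\eps)^{-2}\le(1+O((1+\eps)/d))\,\sigma^2$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:gamma} reads $e^\eps-1=\gamma/\E(X-\gamma)_+$. The right side is continuous and increases from $0$ to $\infty$. It equals $(1+o(1))\sqrt{2\pi}\,\gamma^3e^{\gamma^2/2}$ as $\gamma\to\infty$. This gives the first two claims.

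For the last claim, let $\gamma_S$ be the spherical solution. Write $G=(|G|/\sqrt d)\,U$, where $U$ is uniform on $\sqrt d\cdot\sphere$ and independent of $|G|$. Put $\lambda=\E|G|/\sqrt d$. Since $\operatorname{Var}|G|\le1$, we have $\lambda^2\ge1-1/d$. Jensen's inequality gives
\[
(e^\eps-1)\,\E(G_1-\lambda\gamma_S)_+\ge\lambda(e^\eps-1)\,\E(U_1-\gamma_S)_+=\lambda\gamma_S .
\]
Hence $\gamma_G\ge\lambda\gamma_S$. We conclude using $\sigma^2=(1-\gamma_S^2/d)/\gamma_S^2$ and $\gamma_S^2\le2\eps$.
\end{proof}

The constant $C_\eps$ of~\cite[Section 4.1]{AFT22} equals $\eps/\gamma_G(\eps)^2$. The lemma thus identifies its limit as $C^\star=1/2$. The convergence is slow, which accounts for the numerical estimate $0.614$ given there.

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
The lower bound follows from Theorems~\ref{thm:aft} and~\ref{thm:lower}. For the upper bound, we pass to subsequences on which $n\rho$ either tends to zero or stays bounded away from zero.

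If $n\rho\to0$, each user sends a PrivUnitG report with budget $1$, plus independent noise $N(0,\frac2{n\rho}I)$. The added noise makes the average $(\rho,\omega)$-tCDP. The error is $\frac dn\big(O(1)+\frac2{n\rho}\big)=(1+o(1))\frac{2d}{\rho n^2}$.

Otherwise, fix $\eta\in(0,1)$ and choose $\eps'\le\eps$ such that
\[
\gamma_G(\eps')^2=\min\{\gamma_G(\eps)^2,\ (1-\eta)n\rho/2\}.
\]
Then $\eps'$ is bounded away from zero. Let $k=\lceil\eps'/\log n\rceil$. Each user sends the average of $k$ independent PrivUnitG reports with budget $\eps'/k\le\log n$. This randomizer is unbiased and $\eps$-DP. Either $k=1$ or $\eps'/k\ge\frac12\log n$, so Lemma~\ref{lem:gammaG} gives
\[
k\,\gamma_G(\eps'/k)^2=(1+o(1))\,\gamma_G(\eps')^2 .
\]
The error is therefore $(1+o(1))\,d/(n\gamma_G(\eps')^2)$. By the same lemma, this is at most $(1+o(1))/(1-\eta)$ times the stated maximum.

The output is a function of $k$ independent sums, each containing one report from every user. The second part of Theorem~\ref{thm:main} applies to each sum, with $\mu_0=2\gamma_G(\eps'/k)/\sqrt n$. For $\alpha\le\omega$, its remainder is $O(n^{-2/3}\log^2n)=o(\mu_0)$. R\'enyi divergences add over independent coordinates, so for large $n$,
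\[
\ren_\alpha\le(1+o(1))\,\frac{k\alpha\mu_0^2}2=(1+o(1))\,\frac{2\gamma_G(\eps')^2}{n}\,\alpha\le\rho\alpha .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\appendix

\section{Missing details for Section~\ref{sec:privacy}}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

In both cases $X$ is symmetric, has variance $1$, and has even moments no larger than those of a standard Gaussian. Hence $\E e^{\lambda X}\le e^{\lambda^2/2}$. The density~\eqref{eq:density} is at most $e^\eps$, so Jensen's inequality gives
\[
e^{\gamma^2}\le\E e^{\gamma\ip{Y(v)}v}\le e^{\eps+\gamma^2/2}.
\]
Thus $\gamma^2\le2\eps$. In the spherical case, our assumption on $d$ then gives $\Gamma^2\le d/2$.

The function $-(\log f)'(x)$ equals $x$ in the Gaussian case and $(d-3)x/(d-x^2)$ in the spherical case. It is at least $x/2$ on the positive part of the support, and at most $2x$ on $[0,\Gamma]$. The density is largest at $0$, and Chebyshev's inequality gives $f(0)\ge c$. So $f\ge ce^{-\Gamma^2}$ on $[0,\Gamma]$, and~\eqref{eq:gamma} yields
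\[
\gamma\ge c\,(e^\eps-1)\,e^{-\Gamma^2}.
\]
If $\gamma\le1$, this gives $\gamma\ge c\eps$. If $\gamma>1$, it gives $\eps\le C\gamma^2$. The first item follows.

Let $O$ be the overshoot $X-\gamma$, conditioned on $X\ge\gamma$. The lower bound on $-(\log f)'$ gives
\begin{equation}\label{eq:over}
\Pr(O>x)\le e^{-\gamma x/2-x^2/4}.
\end{equation}
Hence $\E O\le C/\Gamma$ and $\E O^2\le C/\Gamma^2$. By the upper bound on $-(\log f)'$, the density of $O$ is at least $e^{-2}$ times its maximum throughout $[0,1/\Gamma]$. That maximum is therefore at most $e^2\Gamma$, which forces $\E O\ge c/\Gamma$. The mean of $\ip{Y(v)}v$ is $\gamma=(1-a)(\gamma+\E O)$, so $a=\E O/(\gamma+\E O)$. The second item follows.

For the third item, we consider the two mixture components. In the blanket, $D$ is at most $\gamma$ plus the length of a two-dimensional projection of $U$. That length is sub-Gaussian with a universal constant, so the blanket contributes at most $a\cdot C\Gamma^2\le C$ to $\E[D^2e^{cD^2/\Gamma^2}]$. In the cap, $D^2=O^2+O'^2$, where $O'$ is a coordinate orthogonal to $v$. Given $O$, this coordinate is either standard Gaussian or a coordinate of a uniform point on a sphere of radius at most $\sqrt d$ in $\reals^{d-1}$. With~\eqref{eq:over}, this shows that $D$ is sub-Gaussian with a universal constant in the cap. We conclude that
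\[
\E\big[D^2e^{cD^2/\Gamma^2}\big]\le C .
\]
Splitting at $D=1$ gives $\E e^{cD^2/\Gamma^2}\le C$. The higher moments follow, after halving $c$, from $D^{k-2}\le(C\Gamma\sqrt k)^{k-2}e^{cD^2/(2\Gamma^2)}$. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Put $b^2=23/12$, $\tau_0^2=1/12$ and $V=bU+\tau_0G$. Both $U+U'$ and $V$ are rotation invariant, so it suffices to compare their lengths. Write
\[
|U+U'|^2=2d(1+J),\qquad |V|^2=2d(1+J').
\]
The variable $J$ is distributed as a coordinate of a uniform unit vector. Its density is proportional to $(1-w^2)^{(d-3)/2}$, and it is at least $c\sqrt d\,e^{-dw^2}$ for $|w|\le1/2$.

By rotating $U$ onto the first axis, we may write
\[
2dJ'=2b\tau_0\sqrt d\,G_1+\tau_0^2(|G|^2-d).
\]
Recall that $\E e^{x(G_1^2-1)}\le e^{2x^2}$ for $|x|\le1/4$. By Cauchy--Schwarz, for $|w|\le1/2$,
\begin{equation}\label{eq:mgf}
\E e^{2dwJ'}\le\exp\big((4b^2\tau_0^2+4\tau_0^4)\,dw^2\big)\le e^{dw^2}.
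\end{equation}
Taking $w=\pm1/2$ gives $\Pr(|J'|>1/2)\le2e^{-d/4}$.

Now tilt the law of $G$ by $e^{2dwJ'}$. The coordinates remain independent Gaussians with a common variance in $[1/2,2]$, and $G_2,\dots,G_d$ remain centered. Under the tilt, $2dJ'$ therefore has an independent summand of the form $\lambda\chi^2_{d-1}$ with $\lambda\ge1/24$. The density of $\chi^2_{d-1}$ is at most $C/\sqrt d$, so the tilted density of $J'$ is at most $C\sqrt d$. Undoing the tilt and using~\eqref{eq:mgf}, the density of $J'$ at $w$ is at most
\[
C\sqrt d\;e^{-2dw^2}\,\E e^{2dwJ'}\le C\sqrt d\,e^{-dw^2}.
\]
Hence the law of $U+U'$ dominates $c$ times the law of $V$ conditioned on $|J'|\le1/2$. This conditional law is within total variation distance $2e^{-d/4}$ of the law of $V$. \qed

\end{document}
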